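# Stability and Generalization of Decentralized SGD with Data-Dependent Topologies

Claude

*Autonomous unpublished manuscript*

## Abstract

On smooth convex losses, decentralized SGD (D-SGD) has the same generalization bound as centralized SGD, provided that the mixing matrices are independent of the data. Learned topologies and adaptive gossip violate this condition. We determine the price of dropping it.

Uniform stability breaks down as soon as the topology depends on one bit of the data. Nevertheless, we prove a generalization bound for every data-dependent choice of mixing matrices, and a lower bound that matches it up to logarithms whenever the generalization term dominates.

With $m$ clients, $n$ samples per client and the standard tuning, the worst-case excess risk of a learned bounded-degree topology has three regimes. It is $(mn)^{-1/2}$ for $m\le n$, it stalls at $1/n$ for $n\le m\le n^3$, and it is $(mn)^{-1/4}$ for larger $m$. Thus the choice of who communicates with whom can by itself make D-SGD overfit, even on expander graphs.

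## 1 Introduction

Algorithmic stability explains why SGD can revisit its training set without overfitting. For smooth convex losses, $T$ steps of size $\alpha$ on $N$ samples have generalization error $O(\alpha T/N)$ (Hardt, Recht and Singer 2016).

Sun, Li and Wang (2021) asked what becomes of this bound when $m$ clients, each with $n$ samples, average their models over a graph. Their bound has an extra term of order $\alpha T/\gamma$, where $\gamma$ is the spectral gap, and they concluded that decentralization harms stability. Le Bars et al. (2024) removed the extra term, so the graph now appears irrelevant to worst-case generalization.

The improved proof couples two runs on neighboring data sets and uses the same mixing matrix in both. However, many methods fit the graph to the clients' data, or choose neighbors by looking at the current models. The two runs then use different matrices. The argument of Sun et al. survives, because it bounds the disagreement in each run separately, but its extra term does not decrease with the sample size. This leaves open whether data-dependent communication causes overfitting, and how much.

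### 1.1 Contributions

Write $N=mn$, and let the losses be convex, $B$-Lipschitz and $L$-smooth.

1. *Stability.* For data-dependent topologies, an extra term independent of $N$ is unavoidable. Its exact order is $(\alpha B^2/\gamma)\sqrt{\alpha LT}$ (Theorem 1).

2. *Generalization without stability.* Suppose that the mixing matrices can be described by $H$ bits, where $H=\infty$ is allowed. Then, up to logarithms, the usual excess risk bound is multiplied by at most
$$1+\frac{\alpha LT}{N}\Big(1+\min\Big\{H,\frac{\alpha LN}{\gamma}\Big\}\Big).$$
This holds in every dimension and for every rule that selects the matrices (Theorem 2).

3. *A matching lower bound.* This factor is attained up to logarithms. For $H\le m$, one bounded-degree matrix selected before training suffices (Theorem 3).

4. *A threshold for topology learning.* Under the standard tuning, learning a sparse graph is harmless in the worst case exactly when $n\gtrsim m$, up to logarithms (Corollary 1).

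## 2 Prior Art

**Stability of decentralized methods.** Richards and Rebeschini (2020) and Le Bars et al. (2024) prove the graph-independent bound $2\alpha TB^2/N$ for two variants of D-SGD. Other work treats weaker assumptions, high-probability bounds and directed graphs (Zhu et al. 2022; Taheri and Thrampoulidis 2023; Wang et al. 2026; Liang et al. 2026). To our knowledge, all of these results are stated for mixing matrices that are independent of the sample.

Topologies are fitted to data by Bellet, Kermarrec and Lavoie (2022), Dandi et al. (2022) and Le Bars et al. (2023). Greedy gossip selects neighbors from the current states (Üstebay et al. 2010). These works study consensus and optimization.

**Tools for upper and lower bounds.** For bounded losses and $2^H$ candidate topologies, one can combine high-probability stability bounds with a union bound (Feldman and Vondrák 2019; Bousquet, Klochkov and Zhivotovskiy 2020). Under the standard tuning this costs $\widetilde O(H/\sqrt N)$. Our bound costs $\widetilde O(H/N)$, and it stops growing at $H=N^{3/4}$.

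Our upper bound uses classical ghost-sample symmetrization and a margin argument in the spirit of Srebro, Sridharan and Tewari (2010). Its covering step adapts Maurey's empirical method (Pisier 1981) and its multiscale form (Carl, Kyrezi and Pajor 1999) to network dynamics.

Our lower bound uses directions penalized only by unseen samples (Feldman 2016; Amir, Koren and Livni 2021). It also stores the sample in the iterate, as in Livni (2024) and Schliserman, Sherman and Koren (2025). These lower bounds for gradient descent rely on nonsmooth losses. Here the losses are smooth, and decoding is possible because the topology supplies the parity bits of an error-correcting code.

## 3 Setup

### 3.1 Stability and Generalization

Client $i\in[m]$ holds $n$ samples from a distribution $\mathcal D_i$. All $N=mn\ge2$ samples are independent and form the training set $S=(\xi_l)_{l\in[N]}$. The distributions may differ, as they do when topologies are learned. Define
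$$F(x)=\frac1m\sum_{i=1}^m\mathbb E_{\xi\sim\mathcal D_i}f(x;\xi),\qquad F_S(x)=\frac1N\sum_{l=1}^Nf(x;\xi_l).$$
For an algorithm with output $\hat x=\hat x(S)$, let
$$\epsilon_{\rm gen}=\mathbb E[F(\hat x)-F_S(\hat x)],\qquad \epsilon_{\rm ex}=\mathbb EF(\hat x)-\min F .$$
The uniform stability $\epsilon_{\rm stab}$ is the supremum of $\mathbb E[f(\hat x(S);\xi)-f(\hat x(S');\xi)]$ over all $\xi$ and all $S,S'$ that differ in one sample.

### 3.2 Problem Formulation

**Notation.** A matrix $X\in\mathbb R^{m\times d}$ has rows $x(i)$, mean row $x$, and norm $\|X\|^2=\frac1m\sum_i\|x(i)\|^2$. Inner products of matrices are normalized in the same way. Let $P=\mathbf 1\mathbf 1^\top/m$. The letters $c,C$ denote positive universal constants, and $d_0$ is a sufficiently large universal degree bound.

**Definition 1 (Schedule).** Let $0<\gamma\le1$. A *$\gamma$-schedule* is a sequence of symmetric doubly stochastic matrices such that, for all $t$ and $u$,
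$$W_t\succeq-(1-\gamma)I,\qquad \|W_{t+u-1}\cdots W_t-P\|_{\rm op}\le2(1-\gamma)^u .$$

A constant matrix with $\|W-P\|_{\rm op}\le1-\gamma$ qualifies. So does a sequence of positive semidefinite mixing matrices that halves the disagreement in every window of $1/(2\gamma)$ steps.

**Definition 2 (Rule).** A *rule* produces a $\gamma$-schedule in which $W_t$ is any function of $S$ and of the indices sampled up to iteration $t$. It has *complexity at most $H$* if there is a fixed list of at most $2^H$ $\gamma$-schedules with the following property: the selected schedule always satisfies $\max_t\|W_t-W_t'\|_{\rm op}\le1/(NT)$ for some $(W'_t)$ in the list. The value $H=\infty$ imposes no restriction.

A fixed topology has $H=0$. A learned constant matrix with at most $p$ nonzero real entries has $H=O(p\log(NT))$, by discretizing the entries. Internal randomness of a rule is handled by conditioning on it.

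**Algorithm 1 (D-SGD).** Start from $X^0=0$. At iteration $t$, each client $i$ independently draws a uniform index $l_t(i)$ among its own samples and sets
$$x^{t+1}(i)=\sum_j(W_t)_{ij}\,x^t(j)-\alpha\nabla f\big(x^t(i);\xi_{l_t(i)}\big).$$
The output is $\hat x=\frac1T\sum_{t<T}x^t$.

This is the unconstrained version of the algorithm of Sun et al., with averaged output.

**Assumption 1.** Each $f(\cdot;\xi)$ is convex, $B$-Lipschitz and $L$-smooth on $\mathbb R^d$.

**Assumption 2.** $F$ has a minimizer $x^*$ with $\|x^*\|\le r$.

**Assumption 3.** $\alpha L\le\gamma/(16\ln(em))$.

We use the abbreviations
$$\theta=\frac{\alpha L}\gamma,\qquad \rho=\frac{2\alpha B}\gamma,\qquad \tau=\frac{4\ln(em)}\gamma,\qquad \ell=\ln(eNT).$$
Here $\rho$ bounds the disagreement between clients, and Assumption 3 says that $\alpha L\tau\le1/4$.

## 4 Stability of D-SGD

**Theorem 1.** Under Assumptions 1 and 3, every rule satisfies
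$$\epsilon_{\rm stab}\le\frac{2\alpha TB^2}N+2B\rho\sqrt{\alpha LT}.$$
Conversely, suppose that Assumption 3 holds, $4\mid m$, $\gamma\le1/8$ and $\alpha LT\ge C$. For every $n$ there are a loss satisfying Assumption 1 and a rule that chooses between two constant matrices, such that
$$\epsilon_{\rm stab}\ge cB\rho\sqrt{\alpha LT}.$$

The qualitative conclusion of Sun et al. is therefore correct for data-dependent topologies. Under the standard tuning of Section 5.4, $\epsilon_{\rm stab}$ is of constant order, so uniform stability gives no guarantee at all.

## 5 Excess Generalization for Convex Problems

### 5.1 Optimization Error

The usual excess risk bound for a fixed topology has order
$$\mathcal E_0=\frac{r^2}{\alpha T}+\frac{\alpha B^2}m+L\rho^2+\frac{\alpha TB^2}N .$$
Put $R^2=\alpha T\mathcal E_0$ and
$$D(x;\xi)=f(x;\xi)-f(x^*;\xi)-\langle\nabla f(x^*;\xi),x-x^*\rangle\ \ge 0.$$
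The population mean of $D$ is $F(x)-F(x^*)$. Let $D_S$ be its mean over $S$. On the training set, the usual bound holds for every rule.

**Lemma 1.** Under Assumptions 1–3, every rule satisfies $\mathbb ED_S(\hat x)\le C\mathcal E_0$ and $\mathbb E\|\hat x-x^*\|^2\le CR^2$.

### 5.2 Upper Bound

**Theorem 2.** Under Assumptions 1–3, every rule of complexity at most $H\in[0,\infty]$ satisfies
$$\epsilon_{\rm ex}+|\epsilon_{\rm gen}|\le C\,\mathcal E_0\Big[1+\ell^7\,\frac{\alpha LT}N\big(1+\min\{H,\theta N\}\big)\Big].$$

An unrestricted rule chooses about $m^2T$ real numbers with full knowledge of the data. Theorem 2 charges it for only about $\theta N$ bits.

The proof has two parts. First, once the selected schedule is frozen, deleting a random $\eta$-fraction of the sample moves the output by $O(R\sqrt\eta)$. Second, the outputs reachable by all schedules form a set of small metric entropy. The deleted samples then serve as a test set for this whole set.

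### 5.3 Lower Bound

**Theorem 3.** There is a universal constant $C$ for which the following holds. Suppose that Assumption 3 holds, $4\mid m$, $\gamma\le1/8$ and
$$Cn\ln N\le\gamma T\le \frac N{C\ln N}.$$
For $H\in[0,\infty]$ put
$$\bar h=\frac{\min\{H,\theta N\}}{\ln^4N},\qquad \delta=\frac{\alpha TB}N\sqrt{\bar h},$$
and suppose that $\alpha LT\bar h\ge CN$. Then there are a problem satisfying Assumptions 1 and 2 with $x^*=0$, and a rule of complexity at most $H$, such that
$$\min\{\epsilon_{\rm gen},\epsilon_{\rm ex}\}\ge c\min\{L\delta^2,B\delta\}.$$
The rule selects its schedule before training. If $H\le m$, it selects one constant matrix, with degree at most $d_0$ and $\|W-P\|_{\rm op}\le1-\gamma$.

The condition $\alpha LT\bar h\ge CN$ says that the factor in Theorem 2 is nontrivial. Since
$$L\delta^2=\frac{\alpha TB^2}{N}\cdot\frac{\alpha LT\bar h}N,$$
the two theorems match up to logarithms whenever $L\delta\le B$ and $\mathcal E_0=O(\alpha TB^2/N)$. By Lemma 1, the additional error is due to overfitting.

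### 5.4 A Threshold for Topology Learning

Take $B=L=r=1$. The *standard tuning* is
$$\alpha=\min\{\gamma N^{-1/4},\,m/\sqrt N\},\qquad T=\lceil\sqrt N/\alpha\rceil .$$
Up to constants, it is the shortest run for which $\mathcal E_0$ has the optimal order $N^{-1/2}$.

**Corollary 1.** Let $4\mid m$, $\gamma\le1/8$ and $N\ge C$. Under the standard tuning, the worst-case excess risk is as follows, up to powers of $\ell$.

| Topology | Range | Excess risk |
|---|---|---|
| independent of the data | all $m,n$ | $(mn)^{-1/2}$ |
| one learned matrix of degree $\le d_0$ | $m\le n$ | $(mn)^{-1/2}$ |
| one learned matrix of degree $\le d_0$ | $n\le m\le n^3$ | $1/n$ |
| one learned matrix of degree $\le d_0$ | $m\ge n^3$ | $(mn)^{-1/4}$ |
| unrestricted rule | $n\le m^2$ | $(mn)^{-1/4}$ |

Smaller steps remove the loss, but slowly. Suppose that $n$ is polynomially smaller than $m$, and keep $\alpha T=\sqrt N$. For $N^{3/4}\le\gamma T\le N/(C\ln^4N)$, Theorem 3 gives excess risk $\widetilde\Omega(\min\{1/n,\sqrt N/(\gamma T)\})$. The optimal rate therefore returns only at about $N/\gamma$ iterations, compared with $N^{3/4}/\gamma$ for a fixed topology.

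A topology learned once can instead be fitted on separate samples. That remedy is unavailable to rules that inspect the iterates.

## 6 Conclusion

We have determined the stability of D-SGD under data-dependent communication, and its generalization error up to logarithms in the regime described after Theorem 3.

The lower bound is a worst-case statement. It uses heterogeneous clients, exponentially large dimension and a rule designed for the purpose, and it does not show that a particular published heuristic overfits. Three questions remain: 1) the behavior of specific rules such as greedy gossip, 2) the sharp rate for identically distributed clients, and 3) the effect of projections.

---

# Supplementary Materials

## A Technical Lemmas

We use the following standard facts. A convex $L$-smooth function $g$ is co-coercive:
$$\langle\nabla g(x)-\nabla g(y),x-y\rangle\ge\|\nabla g(x)-\nabla g(y)\|^2/L .$$
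Its gradient steps of size at most $2/L$ are nonexpansive. If $g\ge0$, then $\|\nabla g\|^2\le2Lg$.

Let $\psi_\mu$ be the Huber function, so that $\psi_\mu(0)=0$ and $\psi_\mu'(u)$ is $u$ clipped to $[-\mu,\mu]$. For a closed convex set $\mathcal K$, the function $\psi_\mu(\operatorname{dist}(\cdot,\mathcal K))$ is convex, $\mu$-Lipschitz and $1$-smooth.

The Gaussian width is $\mathfrak w(A)=\mathbb E\sup_{a\in A}\langle g,a\rangle$, with $g$ standard normal. We use four of its properties (Vershynin 2018, Chapters 5 and 7).

- It is additive under Minkowski sums and unchanged by translations and convex hulls.
- A $K$-Lipschitz map increases it by at most a factor $K$ (Sudakov–Fernique).
- A union of $M$ subsets of a ball of radius $b$ has width at most the largest of their widths plus $b\sqrt{2\ln M}$.
- $A$ has an $\varepsilon$-net of size at most $\exp(C\mathfrak w(A)^2/\varepsilon^2)$ (Sudakov).

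Assumption 3 is in force throughout.

**Lemma 2 (Disagreement).** Let $Y^0=0$ and $Y^{t+1}=W_tY^t-\alpha G^t+\mathbf 1b_t^\top$, for a $\gamma$-schedule and arbitrary $G^t,b_t$. Then
$$(I-P)Y^t=-\alpha\sum_{s<t}(W_{t-1}\cdots W_{s+1}-P)G^s .$$
The rows of the $s$-th matrix in parentheses have $\ell_1$ norm at most $a_{t-1-s}$, where $a_u=2\min\{1,\sqrt m(1-\gamma)^u\}$ and $\sum_ua_u\le\tau$.

In particular, D-SGD satisfies $\|(I-P)X^t\|\le\rho$, and every seminorm $|\cdot|$ satisfies
$$|y^t(i)-y^t|\le\alpha\tau\max_{s<t,\,j}|g^s(j)|.\tag{1}$$

**Lemma 3 (Random deletion).** Let Assumption 1 hold. Let $\mathcal I\subset[N]$ contain each index independently with probability $\eta\le1/2$, independently of the run. Repeat the run with the same sampled indices and *the same matrices $W_t$*, but with the $l$-th loss multiplied by $w_l=\mathbb 1\{l\notin\mathcal I\}/(1-\eta)$. The new output $\hat x_{\mathcal I}$ satisfies
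$$\mathbb E\|\hat x_{\mathcal I}-\hat x\|^2\le C\eta R^2 .$$

**Lemma 4 (Reachable outputs).** Fix convex, $2B$-Lipschitz, $2L$-smooth functions $f_{i,t}$, to be used by client $i$ at iteration $t$. Let $\varepsilon\ge2\alpha TB/N$. The outputs of all schedules that a rule of complexity at most $H$ can select are covered by $e^{\mathcal H(\varepsilon)}$ balls of radius $\varepsilon$, where
$$\mathcal H(\varepsilon)=\min\big\{H,\ C\ell^6(\theta\alpha T B/\varepsilon)^2\big\}.$$

For the lower bounds we take $B=L=4$. This loses nothing: replacing $f(x)$ by $\frac{B^2}{4L}f(Lx/B)$ gives the general case with the same value of $\alpha L$. Put $\rho_0=\alpha/\gamma$ and $k=\alpha T$. Assumption 3 then gives
$$\alpha\tau\le1/16,\qquad \rho_0\le1/64 .$$

**Lemma 5 (A fixed graph transmits signs).** Let $4\mid m$ and $\gamma\le1/8$. Split the clients into blocks, each with two *sources* $s^\pm$ and two *writers* $w^\pm$. For any signs $\beta_b$, one per block, there is a mixing matrix $W_\beta$ of degree at most $d_0$ with $\|W_\beta-P\|_{\rm op}\le1-\gamma$ and the following property.

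Suppose that a scalar coordinate $z$ enters the losses only through:

- the terms $\mp z$ at $s^\pm$, in every block;
- the terms $\psi_\mu(\pm z-\kappa y_b)$ at $w^\pm$, in some blocks, where $y_b$ is another coordinate that may be shared between blocks.

If $\mu\le\rho_0/16$ and all local values satisfy $\kappa|y_b|\le\rho_0/16$, then these writers have
$$\psi_\mu'(\pm z-\kappa y_b)=\beta_b\mu\qquad\text{for all }t\ge t_0:=\lceil2/\gamma\rceil .$$

**Lemma 6 (Writing a message).** Under the hypotheses of Theorem 3, let
$$J=\lceil\log_2N\rceil+1,\qquad H_1=\min\Big\{H,\frac{\rho_0N}{128(J+1)^3}\Big\}.$$
There are an integer $p\in[H_1/8,H_1]$, convex functions $g_i(z,y)$ with $y\in\mathbb R^p$, and $\gamma$-schedules indexed by $\beta\in\{\pm1\}^p$, such that the following hold.

(a) Each $g_i$ is $1$-Lipschitz and $2$-smooth, $g_i(0)=0$, and $\sum_ig_i\ge0$.

(b) Run D-SGD on the $g_i$ with schedule $\beta$, adding an arbitrary perturbation of size at most $2/N$ to each partial derivative in $y$. Along the run, $\|\nabla_yg_i\|_1\le1/20$. Moreover,
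$$\omega^t=-\frac\alpha m\sum_{s<t}\sum_i\nabla_yg_i(x^s(i))$$
satisfies $\beta_a\omega^t_a\ge\alpha t/N$ for all $a\in[p]$ and $T/4\le t\le T$.

(c) If $H\le m$, each schedule is a constant matrix from Lemma 5.

## B Proofs of Technical Lemmas

### B.1 Proof of Lemma 2

Unroll the recursion, using $W_tP=PW_t=P$. A row of $W_{t-1}\cdots W_{s+1}-P$ is a difference of two probability vectors, and its Euclidean norm is at most $2(1-\gamma)^{t-1-s}$. This gives the bound $a_{t-1-s}$.

Splitting the sum at $u=\lceil(\ln m)/(2\gamma)\rceil$ gives $\sum_ua_u\le(\ln m+4)/\gamma\le\tau$. The last two claims follow from the triangle inequality. ∎

### B.2 Proof of Lemma 3

Let $Y^t$ be the repeated run and $\Delta^t=Y^t-X^t$. Then
$$\Delta^{t+1}=W_t\Delta^t-\alpha Q^t+\alpha Z^t,$$
where, with $l=l_t(i)$,
$$q^t(i)=w_l\big[\nabla f(y^t(i);\xi_l)-\nabla f(x^t(i);\xi_l)\big],\qquad z^t(i)=(1-w_l)\nabla f(x^t(i);\xi_l).$$

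The variables $1-w_l$ are centered, have variance at most $2\eta$, and are independent of each other and of the original run. Let $\bar z^t$ be the conditional mean of the mean row $z^t$, given $S$, $\mathcal I$ and the earlier indices. It is an average over all $N$ samples. Hence
$$\mathbb E\|Z^t\|^2\le2\eta B^2,\qquad \mathbb E\|z^t\|^2\le\frac{2\eta B^2}m,\qquad \mathbb E\|\bar z^t\|^2\le\frac{2\eta B^2}N .$$

Define $U^0=0$ and $U^{t+1}=W_tU^t+\alpha(I-P)Z^t$. Its mean row is zero, and Lemma 2 with Minkowski's inequality gives $\mathbb E\|U^t\|^2\le2\eta\rho^2$.

The matrix $V^t=\Delta^t-U^t$ satisfies $V^{t+1}=W_tV^t-\alpha Q^t+\alpha PZ^t$. Dropping the index $t$ on the right,
$$\|V^{t+1}\|^2\le\|WV\|^2-2\alpha\langle WV,Q\rangle+2\alpha^2\|Q\|^2+2\alpha\langle v,z\rangle+2\alpha^2\|z\|^2 .$$
Write $WV=\Delta-U-(I-W)V$ in the inner product. Co-coercivity, the bound $W\succeq-(1-\gamma)I$ and Young's inequality give
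$$\begin{aligned}
\langle\Delta,Q\rangle&\ge\|Q\|^2/(2L),\\
\|WV\|^2&\le\|V\|^2-\tfrac\gamma2\|(I-W)V\|^2,\\
2\alpha\langle U,Q\rangle&\le2\alpha L\|U\|^2+\tfrac\alpha{2L}\|Q\|^2,\\
2\alpha\langle(I-W)V,Q\rangle&\le\tfrac\gamma2\|(I-W)V\|^2+\tfrac{2\alpha^2}\gamma\|Q\|^2 .
\end{aligned}$$
The total coefficient of $\|Q\|^2$ is nonpositive because $\alpha L\le\gamma/8$. Also,
$$2\alpha\mathbb E\langle v,z\rangle=2\alpha\mathbb E\langle v,\bar z\rangle\le\mathbb E\|V\|^2/T+\alpha^2T\,\mathbb E\|\bar z\|^2 .$$
Therefore $\mathbb E\|V^{t+1}\|^2\le(1+1/T)\mathbb E\|V^t\|^2+4\eta R^2/T$, and so $\mathbb E\|V^t\|^2\le4e\eta R^2$ for $t\le T$. Since $y^t-x^t=v^t$, averaging over $t$ completes the proof. ∎

### B.3 Proof of Lemma 4

Write $\nabla f_t(Y)$ for the matrix with rows $\nabla f_{i,t}(y(i))$. The map $Y\mapsto W_tY-\alpha\nabla f_t(Y)$ is a unit gradient step on the convex function
$$\tfrac12\operatorname{tr}\big(Y^\top(I-W_t)Y\big)+\alpha\sum_if_{i,t}(y(i)).$$
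This function has smoothness at most $2-\gamma+2\alpha L\le2$, so the map is nonexpansive.

All iterates have norm at most $2\alpha TB$. Two schedules at distance at most $1/(NT)$ therefore give outputs at distance at most $2\alpha TB/N$. This proves the bound $H$. We prove the other bound for the set of all $\gamma$-schedules.

*Step 1: the effect of disagreement has small width.* Given any points $y^0,y^1,\dots$, define $E_0=\{0\}$ and
$$E_t=\alpha\sum_{s<t}a_{t-1-s}\operatorname{conv}\bigcup_{j,\pm}\pm\nabla f_{j,s}(y^s+E_s),$$
$$K_t=\frac1m\sum_i\big[\nabla f_{i,t}(y^t+E_t)-\nabla f_{i,t}(y^t)\big].$$
These sets do not depend on the schedule. The set $E_t$ lies in the ball of radius $2\alpha\tau B$, and
$$\mathfrak w(E_t)\le\alpha\tau\Big(2L\max_{s<t}\mathfrak w(E_s)+2B\sqrt{2\ln(2m)}\Big).$$
Since $2\alpha L\tau\le1/2$, induction gives $\mathfrak w(E_t)\le4\alpha\tau B\sqrt{2\ln(2m)}$. Thus both the width and the radius of $K_t$ are at most
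$$\Omega:=8\alpha L\tau B\sqrt{2\ln(2m)}\le\min\{C\theta B\ell^{3/2},\,4BN\}.$$

Put $j_*=\lceil\log_2(32N^2)\rceil$. For $0\le j\le j_*$, fix a $2^{-j}\Omega$-net of $K_t$ of size at most $e^{C4^j}$, equal to $\{0\}$ for $j=0$. Let $\pi_j$ map a point to a nearest point of this net.

*Step 2: a sparse simulation.* Fix a schedule, and let $X^t$ be its run. Starting from $Y^0=0$, define
$$q_t=\frac1m\sum_i\big[\nabla f_{i,t}(y^t(i))-\nabla f_{i,t}(y^t)\big],\qquad \tilde q_t=\sum_{j=1}^{j_*}\frac{b_{t,j}}{p_j}(\pi_jq_t-\pi_{j-1}q_t),$$
$$Y^{t+1}=W_tY^t-\alpha\nabla f_t(Y^t)+\alpha\mathbf 1(q_t-\tilde q_t)^\top .$$
Here the $b_{t,j}$ are independent Bernoulli variables with means
$$p_j=\min\{1,p_*4^{-j}\},\qquad p_*=576\,j_*\alpha^2T\Omega^2/\varepsilon^2 .$$
The sets and nets are those associated with the mean rows $y^0,\dots,y^t$. By Lemma 2 and induction, $y^t(i)-y^t\in E_t$, so $q_t\in K_t$.

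Conditionally on the past, $\tilde q_t$ has bias at most $2^{-j_*}\Omega$ and variance at most $9j_*\Omega^2/p_*$. By nonexpansiveness, $e_t=(\mathbb E\|Y^t-X^t\|^2)^{1/2}$ satisfies
$$e_{t+1}^2\le(e_t+\alpha2^{-j_*}\Omega)^2+9\alpha^2j_*\Omega^2/p_* .$$
Hence, for $t\le T$,
$$e_t\le\alpha T2^{-j_*}\Omega+\big(9T\alpha^2j_*\Omega^2/p_*\big)^{1/2}\le\varepsilon/4 .$$

*Step 3: counting simulations.* The mean row obeys
$$y^{t+1}=y^t-\frac\alpha m\sum_i\nabla f_{i,t}(y^t)-\alpha\tilde q_t .$$
For each $(t,j)$ with $b_{t,j}=1$, record $t$, $j$ and the indices of the two net points. This takes at most $C\ell4^j$ bits. By induction on $t$, the record determines every $y^t$, without knowledge of the schedule.

The expectation of $\sum_{t,j}b_{t,j}4^j$ is at most $p_*Tj_*$. By Markov's inequality, some realization has this sum at most $2p_*Tj_*$ and also has output within $\varepsilon$ of the true output. The logarithm of the number of such records is at most
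$$C\ell\,p_*Tj_*\le C\ell^3(\alpha T\Omega/\varepsilon)^2\le C\ell^6(\theta\alpha TB/\varepsilon)^2 .\qquad∎$$

### B.4 Proof of Lemma 5

Let $A$ be a bounded-degree mixing matrix on the blocks whose nontrivial eigenvalues lie in $[-1/2,1/2]$. A fixed power of the lazy walk on an expander has this property. Let $W_0=A\otimes\frac14\mathbf 1_4\mathbf 1_4^\top$. Let $\Pi_\beta$ exchange $w^\pm$ with $s^{\pm\beta_b}$ in block $b$, and set
$$W_\beta=(1-4\gamma)I+2\gamma W_0+2\gamma\Pi_\beta .$$
This matrix is symmetric, doubly stochastic and of bounded degree, and $\|W_\beta-P\|_{\rm op}\le1-\gamma$.

Split $z$ into the part driven by the sources' gradients and the part driven by the writers' gradients.

The first part changes sign when $+$ and $-$ are exchanged, so $W_0$ annihilates it. Write $u_t$ for its value at $s^+$ and $\beta_bu'_t$ for its value at $w^+$. Then
$$u_{t+1}=(1-4\gamma)u_t+2\gamma u_t'+\alpha,\qquad u'_{t+1}=(1-4\gamma)u'_t+2\gamma u_t .$$
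Thus $u_t+u'_t=\frac{\rho_0}2(1-(1-2\gamma)^t)$ and $u_t-u_t'\le\rho_0/6$. In particular, $u'_t\ge\rho_0/7$ for $t\ge t_0$.

We now use induction on $t\ge t_0$. At times $t_0,\dots,t-1$, the $z$-gradients of the two writers in each block cancel. The mean of the second part is therefore at most $\alpha t_0\mu\le\mu/16$ in absolute value. By (1), its local values differ from this mean by at most $\mu/16$. At $w^\pm$ we obtain
$$\beta_b(\pm z-\kappa y_b)\ge\frac{\rho_0}7-\frac\mu8-\frac{\rho_0}{16}\ge\mu .\qquad∎$$

### B.5 Proof of Lemma 6

The hypotheses give $k/N\le\rho_0/(C\ln N)$. They also make $H_1$, $\gamma T$ and $m/J$ larger than any prescribed constant.

**Case 1: $H_1\le m$.** Let $p=\lfloor H_1/4\rfloor$. Assign $\lfloor m/(4p)\rfloor$ blocks of Lemma 5 to each coordinate $y_a$, with sign $\beta_a$ and $\kappa=1$. The remaining blocks have no writer terms.

A fraction $\varphi\in[\frac1{4p},\frac12]$ of the clients writes on each coordinate. Take $\mu=2/(\varphi N)$, so that $4/N\le\mu\le\rho_0/16$.

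The mean of $y_a$ is at most $k(\varphi\mu+2/N)=4k/N$ in absolute value. By (1), the local values differ from it by at most $\mu/8$. Lemma 5 therefore applies, and for $t\ge T/4$,
$$\beta_a\omega_a^t\ge\frac{2\alpha(t-2t_0)}N\ge\frac{\alpha t}N .$$
The other claims are immediate.

**Case 2: $H_1>m$.** Now $z\in\mathbb R^J$. Form $q=\lfloor m/(2J+2)\rfloor$ blocks, each with writers $w^\pm$ and sources $s_j^\pm$ for $j\in[J]$. Source $s_j^\pm$ has loss $\mp z_j$, and unused clients have zero loss.

Let $M=\lfloor H_1/q\rfloor$ and $p=qM$. Each block owns $M$ coordinates of $y$, labeled by distinct *addresses* in $\{\pm1\}^{J-1}$. A *pattern* $\pi\in\{\pm1\}^J$ is one of these addresses, $a(\pi)$, followed by a sign $\pi_J$. Put
$$Q=\Big\lfloor\frac1{8\gamma}\Big\rfloor+1,\qquad A=\frac{\alpha Q}{J+1},\qquad \mu=\frac{2mM}N .$$
The definition of $H_1$ and the hypotheses imply
$$\frac2N\le\mu\le\frac A{2(J+1)}\le\frac1{512(J+1)^2},\qquad \frac kN\le\frac A{100},\qquad QM\le\frac T{32}.\tag{2}$$
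Writer $w^\pm$ of block $b$ has loss $\psi_{\mu\sqrt{J+1}}\big(\operatorname{dist}((\pm z,y),\mathcal K_b)\big)$, where
$$\mathcal K_b=\big\{\langle\pi,z\rangle-\pi_Jy_{b,a(\pi)}\le(J-1)A\ \text{ for all patterns }\pi\big\}.$$
Property (a) follows.

*The schedule.* Divide time into periods of $2Q$ steps. The periods cycle through the $M$ addresses. In each period, a block's pattern $\pi$ consists of the current address and the corresponding bit of $\beta$.

- At step $0$ of the period, use $P$.
- At step $Q$, average within each group $\{w^\pm\}\cup\{s_j^{\pm\pi_j}:j\in[J]\}$.
- At all other steps, use $I$.

These matrices are positive semidefinite and $2Q\le1/(2\gamma)$, so they form a $\gamma$-schedule.

*The dynamics.* We claim that the writers have zero gradient at states $1,\dots,Q$ of each period. We also claim that at states $Q+1,\dots,2Q$ their gradient is $\pm\mu\pi$ in $z$, is $-\mu\pi_J$ in $y_{b,a(\pi)}$, and is zero elsewhere.

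Assume this for all earlier states. Then the mean of $z$ is zero. Each completed period adds $4\alpha QM/N$ to one entry $\beta_a\omega_a$ in each block, so
$$\frac{2\alpha t-8\alpha QM}N\le\beta_a\omega_a^t\le\frac{2\alpha t+4\alpha QM}N .\tag{3}$$
By (2) and the periodic use of $P$, every local coordinate of $y$ is at most $6k/N+8\alpha Q\mu\le A/8$ in absolute value.

At writer $w^\pm$, the vector $\pm z$ equals $0$ in the first half of the period and $A\pi$ in the second half. In both cases the $\ell_1$ error is at most $2\alpha QJ\mu\le A/8$.

In the first half, the point therefore lies in $\mathcal K_b$. In the second half, constraint $\pi$ is violated by an amount in $[3A/4,5A/4]$. Projection onto its half-space subtracts $\lambda$ times its normal, with $0\le\lambda\le A/2$. Any other pattern has $\langle\pi',\pi\rangle\le J-2$. After the projection, the left side of its constraint is thus at most
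$$(A-\lambda)(J-2)+A/4+\lambda\le(J-1)A .$$
So this is the projection onto $\mathcal K_b$. By (2), the distance is at least $\mu\sqrt{J+1}$, which gives the claimed gradient.

This closes the induction. Property (b) follows from (2) and (3). ∎

## C Proof of Theorem 1

**Upper bound.** Let $c^t$ be centralized minibatch SGD with the same indices and $c^0=0$. Put $q_i=\nabla f(x^t(i);\xi_{l_t(i)})-\nabla f(c^t;\xi_{l_t(i)})$. Co-coercivity and $\alpha L\le1$ give
$$\begin{aligned}
\|x^{t+1}-c^{t+1}\|^2&\le\|x^t-c^t\|^2+\frac\alpha m\sum_i\Big(2\|q_i\|\,\|x^t(i)-x^t\|-\frac{\|q_i\|^2}L\Big)\\
&\le\|x^t-c^t\|^2+\alpha L\rho^2 .
\end{aligned}$$
Thus $\|x^t-c^t\|\le\rho\sqrt{\alpha LT}$ for every schedule.

The centralized update is an average of $m$ nonexpansive maps. On neighboring data sets, one of these maps differs with probability $1/n$, and it then adds at most $2\alpha B/m$ to the distance. The centralized runs are therefore at expected distance at most $2\alpha TB/N$. The triangle inequality and the Lipschitz bound finish the proof.

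**Lower bound.** Use Lemma 5 with one coordinate $y$ shared by all blocks, a common sign $\beta$, $\mu=\rho_0/16$ and $\kappa=k^{-1/2}$. All samples of a client have that client's loss.

Every local value satisfies $\kappa|y|\le\kappa^2k\mu=\mu$, so the lemma applies. It gives
$$\beta y^t\ge\tfrac12\alpha\kappa\mu(t-2t_0),\qquad\text{and hence}\qquad \beta\hat y\ge c\rho_0\sqrt k .$$
Give one sample a binary label that does not affect its loss, and let the rule read $\beta$ from this label. A test point with loss $y$ then shows that $\epsilon_{\rm stab}\ge c\rho_0\sqrt k$. ∎

## D Proof of Lemma 1

Let $f_i$ be the empirical risk of client $i$, and let $g^*=\nabla F_S(x^*)$. Since $\nabla F(x^*)=0$, we have $\mathbb E\|g^*\|^2\le B^2/N$.

The update of the mean $x^t$ does not involve $W_t$. Given $S$ and the earlier indices, its gradient has mean $\bar g=\frac1m\sum_i\nabla f_i(x^t(i))$ and variance at most $B^2/m$. Convexity, smoothness and Lemma 2 give
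$$\langle\bar g,x^t-x^*\rangle\ge D_S(x^t)+\langle g^*,x^t-x^*\rangle-L\rho^2/2,$$
$$\|\bar g\|^2\le3L^2\rho^2+6LD_S(x^t)+3\|g^*\|^2 .$$
Also $2\alpha|\langle g^*,x^t-x^*\rangle|\le\|x^t-x^*\|^2/T+\alpha^2T\|g^*\|^2$. Hence $u_t=\mathbb E\|x^t-x^*\|^2$ satisfies
$$u_{t+1}\le(1+1/T)u_t-\alpha\mathbb ED_S(x^t)+4R^2/T .$$
It follows that $u_t\le5eR^2$ for $t\le T$, and that $\alpha\sum_{t<T}\mathbb ED_S(x^t)\le CR^2$. Jensen's inequality gives both claims. ∎

## E Proof of Theorem 2

Let $\phi(x;\xi)=\sqrt{2D(x;\xi)/L}$. Since $\|\nabla D\|^2\le2LD$, this function is $1$-Lipschitz, and it vanishes at $x^*$. Thus
$$\phi(\hat x;\xi)\le\|\hat x-x^*\|\le M:=r+\alpha TB,\qquad M^2\le2NR^2 .$$
Let $S'=(\xi'_l)$ be an independent copy of $S$, so that $\epsilon_{\rm ex}=\mathbb ED_{S'}(\hat x)$. Define the counts
$$s(\varepsilon)=\#\{l:\phi(\hat x;\xi_l)>\varepsilon\},\qquad g(\varepsilon)=\#\{l:\phi(\hat x;\xi'_l)>\varepsilon\}.$$

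We use the scales $\varepsilon_j=2^{j+1}M/N$ for $0\le j\le\lceil\log_2N\rceil$, and the deletion rates $\eta=2^{-1},\dots,2^{-\lceil\log_2N\rceil}$. Put $u=4\ell$ and
$$v=\sum_\eta\eta^{-1}\,\mathbb E_{\mathcal I}\|\hat x_{\mathcal I}-\hat x\|^2 .$$
This is a function of the original run, and Lemma 3 gives $\mathbb Ev\le C\ell R^2$.

**Step 1: one scale and one deletion rate.** We claim that the event
$$\mathcal B=\Big\{\eta v\le\varepsilon^2/8,\quad g(5\varepsilon)>32s(\varepsilon)+16(\mathcal H(\varepsilon)+u)/\eta\Big\}$$
has probability at most $2e^{-u}$.

Condition on $\mathcal I$, on the sampled indices and on the samples outside $\mathcal I$. This fixes the weighted losses of Lemma 3, because the deleted losses are zero. Lemma 4 then gives a fixed set $\mathcal N$ of at most $e^{\mathcal H(\varepsilon)}$ points that always contains a point within $\varepsilon$ of $\hat x_{\mathcal I}$. This is true even though the selected schedule depends on the deleted samples.

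For $y\in\mathcal N$, let
$$A_y=\sum_{l\in\mathcal I}\Big(\mathbb 1\{\phi(y;\xi'_l)>3\varepsilon\}-2\cdot\mathbb 1\{\phi(y;\xi_l)>3\varepsilon\}\Big).$$
The indicators are conditionally independent, and the two indicators with index $l$ have the same mean. Since $e^{1/4}+e^{-1/2}<2$, we get $\mathbb Ee^{A_y/4}\le1$. Consequently,
$$\Pr\Big[\max_{y\in\mathcal N}A_y\ge4(\mathcal H(\varepsilon)+u)\Big]\le e^{-u}.\tag{4}$$

Now fix instead an outcome in $\mathcal B$, and draw $\mathcal I$. Consider three events.

- $\|\hat x_{\mathcal I}-\hat x\|\le\varepsilon$. By Markov's inequality, this fails with probability at most $1/8$.
- $\mathcal I$ contains at least $\eta g(5\varepsilon)/2$ of the indices counted by $g(5\varepsilon)$. By Chebyshev's inequality, this fails with probability at most $1/8$.
- $\mathcal I$ contains at most $4\eta s(\varepsilon)\le\eta g(5\varepsilon)/8$ of the indices counted by $s(\varepsilon)$. By Markov's inequality, this fails with probability at most $1/4$.

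When all three hold, some $y\in\mathcal N$ is within $2\varepsilon$ of $\hat x$. For this point,
$$A_y\ge\eta g(5\varepsilon)/4\ge4(\mathcal H(\varepsilon)+u).$$
Together with (4), this gives $\Pr[\mathcal B]/2\le e^{-u}$, as claimed.

**Step 2: all scales.** With probability at least $1-C/N^2$, none of the events $\mathcal B$ occurs. For each scale $\varepsilon$, choose the largest listed $\eta$ with $\eta v\le\varepsilon^2/8$. This gives
$$g(5\varepsilon)\le32s(\varepsilon)+C(\mathcal H(\varepsilon)+u)(1+v/\varepsilon^2).\tag{5}$$
If no such $\eta$ exists, then $N\le8v/\varepsilon^2$, and (5) holds trivially.

**Step 3: summation.** Every number $\phi\in[0,M]$ satisfies
$$\phi^2\le25\varepsilon_0^2+100\sum_j\varepsilon_j^2\mathbb 1\{\phi>5\varepsilon_j\},\qquad \sum_j\varepsilon_j^2\mathbb 1\{\phi>\varepsilon_j\}\le2\phi^2 .$$
Combining these with (5) and $g\le N$, we obtain
$$D_{S'}(\hat x)\le CD_S(\hat x)+CL\varepsilon_0^2+CL\Sigma,$$
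where
$$\Sigma=\sum_{\varepsilon_j\le\|\hat x-x^*\|}\min\Big\{\varepsilon_j^2,\ \frac{(\mathcal H(\varepsilon_j)+u)(\varepsilon_j^2+v)}N\Big\}.$$

We bound $\Sigma$ in two ways. First, $\mathcal H\le H$ gives
$$\mathbb E\Sigma\le\frac{C(H+u)}N\,\mathbb E\big[\|\hat x-x^*\|^2+\ell v\big]\le\frac{C\ell^3(H+1)R^2}N .$$

Second, the scales with $\varepsilon_j^2\le\theta v$ contribute at most $2\theta v$ in total. At each other scale, Lemma 4 gives
$$\frac{\mathcal H(\varepsilon_j)(\varepsilon_j^2+v)}N\le\frac{C\ell^6\theta^2(\alpha TB)^2(1+1/\theta)}N\le C\ell^6\theta R^2 .$$
The terms involving $u$ are bounded as before. Hence $\mathbb E\Sigma\le C\ell^7(\theta+1/N)R^2$.

The term $L\varepsilon_0^2$ and the exceptional event each contribute at most $CLM^2/N^2\le CLR^2/N$. Lemma 1 and the identity $LR^2=\alpha LT\mathcal E_0$ now give the bound on $\epsilon_{\rm ex}$.

Finally,
$$\epsilon_{\rm gen}=\epsilon_{\rm ex}-\mathbb ED_S(\hat x)-\mathbb E\langle\nabla F_S(x^*),\hat x-x^*\rangle .$$
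By Lemma 1, the last term is at most $CBR/\sqrt N\le C\mathcal E_0$ in absolute value. ∎

## F Proof of Theorem 3

Take $p$, the functions $g_i$ and the schedules from Lemma 6, and set $h=\lfloor p/(60\ln N)\rfloor$. For a sufficiently large constant $C$ in the theorem,
$$h\ge c\bar h,\qquad hk\ge200N,\qquad 200\le k\le N .$$

**Step 1: the data and the rule.** A sample of client $i$ is $\xi=(i,u,\sigma)$, with $u$ uniform on $[N^4]$ and $\sigma$ an independent uniform sign. Let $\mathcal S$ be the family of training sets, viewed as sets, in which all pairs $(i,u)$ are distinct. Then $S\in\mathcal S$ with probability at least $1-N^{-2}$.

Call $S,S'\in\mathcal S$ *close* if $|S\setminus S'|<h$. Each set is close to at most $(2mN^5)^h\le N^{7h}$ sets. By Hoeffding's inequality, a Hamming ball of radius $p/4$ occupies at most a fraction $e^{-p/8}$ of $\{\pm1\}^p$.

Since $N^{7h}e^{-p/8}<1$, we can greedily assign words $\beta(S)\in\{\pm1\}^p$ so that distinct close sets receive words at distance at least $p/4$. The rule selects schedule $\beta(S)$, and uses an arbitrary word outside $\mathcal S$. Its complexity is at most $p\le H$.

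**Step 2: the loss.** The model is $x=(z,y,a,v)$, with a coordinate $a_{i,u}$ for each pair $(i,u)$ and a coordinate $v_S$ for each $S\in\mathcal S$.

Let $\chi_S$ be the vector that equals $\beta(S)$ on $y$, equals $\sigma$ at $a_{i,u}$ for each $(i,u,\sigma)\in S$, and is zero elsewhere. By Step 1,
$$\chi_{S'}\text{ differs from }\chi_S\text{ on at least }h\text{ coordinates of }\operatorname{supp}\chi_S\qquad(S'\ne S).\tag{6}$$
Let $\lambda^2=h/40$ and $n_S=\chi_S-\lambda\mathbf e_{v_S}$. The vectors $n_S$ have a common squared norm $\nu\in[N,3N]$. Define
$$\mathcal K=\{x:\langle n_{S'},x\rangle\le k/2\ \ \forall S'\in\mathcal S\},\qquad \mathcal K_\xi=\{x:v_{S'}\le0\ \ \forall S'\not\ni\xi\},$$
and, for $\xi=(i,u,\sigma)$,
$$f(x;\xi)=g_i(z,y)-\sigma a_{i,u}+\psi_1(\operatorname{dist}(x,\mathcal K))+\psi_1(\operatorname{dist}(x,\mathcal K_\xi)).$$
This loss is convex, $4$-Lipschitz and $4$-smooth. Its second term has mean zero, so $F\ge0=F(0)$.

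Fix $S\in\mathcal S$. Assume that, for every $t\ge T/4$, each sample is drawn at least $0.8t/n$ times before iteration $t$. By Chernoff's bound and $T\ge Cn\ln N$, this fails with probability at most $N^{-2}$.

**Step 3: an auxiliary run.** Let $e(x)=\langle n_S,x\rangle-k/2$. Consider the run in which the fourth term of $f$ is omitted and the gradient of the third term is replaced by
$$\nu^{-1}\min\{e(x)_+,2\}\,n_S .$$
In this run, $a$ is supported on the samples of $S$, and $v_{S'}=0$ for $S'\neq S$. Lemma 6(b) applies. The first two terms of $f$ therefore have a gradient whose inner product with $-n_S$ lies in $[0.95,1.05]$.

By (1), $|e(x^t(i))-e(x^t)|\le0.07$. Hence $e(x^t)$ decreases when it exceeds $1.2$ and increases when it is below $0.5$, in steps of size at most $1.05\alpha$. It follows that $e(x^t(i))<2$ always. It also follows that $e(x^t)\ge-1$ from the first time that some $e(x^t(i))$ is positive.

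Put
$$\Lambda_t=\frac\alpha{m\nu}\sum_{s<t}\sum_ie(x^s(i))_+ ,\qquad\text{so that}\qquad v^t_S=\lambda\Lambda_t .$$
Summing the recursion for $e(x^t)$ gives
$$0.95\alpha t-k/2-2\ \le\ \nu\Lambda_t\ \le\ (1.05\alpha t-k/2+1)_+\ \le\ 0.6\alpha t .\tag{7}$$

For $t\ge T/4$, the sampling assumption and Lemma 6(b) show that every coordinate $j\in\operatorname{supp}\chi_S$ satisfies
$$(\chi_S)_j\,x^t_j\ge\frac{0.8\alpha t}N-\Lambda_t\ge\frac k{20N}.\tag{8}$$

**Step 4: the auxiliary run is the true run.** For $\xi\in S$, every local model lies in $\mathcal K_\xi$. The omitted fourth term thus has zero gradient. It remains to check the third term.

For $t<T/4$, (7) gives $\Lambda_t=0$. Each local model then has $v=0$ and $\|(y,a)\|_1\le1.05\alpha t<k/2$. It lies in $\mathcal K$, and both gradients vanish.

Let $t\ge T/4$ and $S'\ne S$. By (6) and (8),
$$\langle\chi_S-\chi_{S'},x^t\rangle\ge\frac{hk}{20N}.$$
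By (1), the $(y,a)$ part of $x^t(i)-x^t$ has $\ell_1$ norm at most $1/4$, and $\lambda|v^t_S(i)-v^t_S|\le1/8$. Therefore
$$\begin{aligned}
\langle n_{S'},x^t(i)\rangle-k/2&=e(x^t(i))+\lambda v^t_S(i)-\langle\chi_S-\chi_{S'},x^t(i)\rangle\\
&\le3+\frac{\lambda^2k}N-\frac{hk}{20N}\le-2 .
\end{aligned}$$

Projecting $x^t(i)$ onto the half-space $\{e\le0\}$ changes the left side by at most $2$. This projection therefore lies in $\mathcal K$, and so it is the projection onto $\mathcal K$. Its length is $e_+/\sqrt\nu\le1$. The true gradient of the third term is thus $\nu^{-1}e_+n_S$, and the two runs coincide by induction.

**Step 5: the output overfits.** By (7), $\Lambda_t\ge k/(15N)$ for $t\ge3T/4$. Hence
$$\hat v_S\ge c\sqrt h\,k/N .$$
A fresh sample lies outside $S$ with probability at least $1/2$, and it then incurs the fourth term $\psi_1(\hat v_S)$. Thus
$$F(\hat x)-F(0)\ge\psi_1(\hat v_S)/2 .$$

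The same lower bound holds for $F(\hat x)-F_S(\hat x)$. Indeed, the first and third terms of the loss cancel in this difference, and the fourth vanishes on $S$. The second term contributes the time average of $\alpha t/N-\Lambda_t$, which is nonnegative by (7).

The exceptional event has probability at most $2/N^2$. On it, the excess risk is nonnegative and $|F(\hat x)-F_S(\hat x)|\le32k$. Its contribution is negligible, because $hk\ge200N$ implies $\psi_1(\hat v_S)\ge ck/N$ on the good event, and $N$ is large. We conclude that
$$\min\{\epsilon_{\rm gen},\epsilon_{\rm ex}\}\ge c\min\Big\{\frac{hk^2}{N^2},\ \frac{\sqrt h\,k}N\Big\}.$$
Rescaling gives the theorem. ∎

## G Proof of Corollary 1

The standard tuning gives $\mathcal E_0=O(N^{-1/2})$, $\alpha T\asymp\sqrt N$ and $\theta N\le N^{3/4}$. Theorem 2 therefore yields
$$\epsilon_{\rm ex}=\widetilde O\big(N^{-1/2}+\min\{H/N,\,N^{-1/4}\}\big).$$
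The three kinds of topology have $H=0$, $H=O(m\ell)$ and $H=\infty$, which gives all the upper bounds.

The lower bound $\Omega(N^{-1/2})$ is the classical two-point bound and holds for every algorithm. For example, take
$$f(x;\xi)=\tfrac12\xi x+\tfrac12\psi_1\big(\operatorname{dist}(x,[-\tfrac12,\tfrac12])\big),$$
where $\xi$ is a sign with mean $\pm c/\sqrt N$. This covers fixed topologies. Up to logarithms, it also covers learned matrices when $m\le C\sqrt N\ln^4N$.

For larger $m$, the hypotheses of Theorem 3 hold with $H=m$, and it gives
$$\epsilon_{\rm ex}\ge c\,\frac{\min\{1/n,\,N^{-1/4}\}}{\ln^4N}.$$

If $n\le m^2$, then $\alpha=\gamma N^{-1/4}$ and $\gamma T/n\ge N^{1/12}$. Theorem 3 then applies with $H=\infty$ and gives $\epsilon_{\rm ex}\ge cN^{-1/4}/\ln^4N$. ∎
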